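\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\CTK}{\mathsf{CTK}^{\mathit{rest}}_{\forall}}
\newcommand{\CTR}{\mathsf{CTR}^{\mathit{rest}}_{\forall}}
\newcommand{\pS}{\mathtt{S}}
\newcommand{\pZ}{\mathtt{Z}}
\newcommand{\pq}{\mathtt{q}}
\newcommand{\link}{\mathsf{link}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\tup}[1]{\langle #1\rangle}
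\newcommand{\yields}{\mathrel{\triangleright}}
\newcommand{\Rbrake}{\ensuremath{R_{\mathsf{brake}}}}
\newcommand{\Rgrow}{\ensuremath{R_{\mathsf{grow}}}}
\newcommand{\Rnext}{\ensuremath{R_{\mathsf{next}}}}
\newcommand{\Rstart}{\ensuremath{R_{\mathsf{start}}}}
\newcommand{\Rinc}{\ensuremath{R_{\mathsf{inc}}}}
\newcommand{\Rdec}{\ensuremath{R_{\mathsf{dec}}}}
\newcommand{\Rzero}{\ensuremath{R_{\mathsf{zero}}}}

\title{Restricted Chase Termination:\\ A Short Proof of $\Pi^1_1$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carral, Gerlach, Larroque, and Thomazo proved that two problems about existential rules are
$\Pi^1_1$-complete: whether all fair restricted chase derivations are finite for a given rule set
and database, and whether this holds for a given rule set and all databases. We give a short proof
of both results, with a single reduction from well-foundedness of computable trees. Our rule sets
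have just two rules with existential variables. They make the chase proceed in rounds, each of which
builds a fresh finite path, runs a counter machine on it, and hands one number to the next round.
An arbitrary database can spoil only the first two in a succession of rounds, so the same argument
settles both problems.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The restricted chase takes a knowledge base (KB), that is, a set of existential rules and a
database, and repairs violations of the rules one at a time by adding facts. Repairs may be made in
any \emph{fair} order: no violation may be ignored forever. A fair derivation is called a
\emph{chase sequence}. Since the order can decide whether the process stops, it is natural to ask
for termination under every fair order. This gives two classes:
\begin{itemize}
\item $\CTK$ consists of the KBs that have no infinite chase sequence.
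\item $\CTR$ consists of the rule sets that have no infinite chase sequence on any database.
\end{itemize}
Carral, Gerlach, Larroque, and Thomazo \cite{CGLT25} showed that both are $\Pi^1_1$-complete. Our
contribution is a simpler proof of this result. Like theirs, it rests on the \emph{emergency brake}
of Kr\"otzsch, Marx, and Rudolph \cite{KMR19}, which we use in the following form.

\begin{example}
\label{ex:brake}
Write $\link(x,w)$ for $\pS(x,w)\wedge\pZ(x,w)$. Take the database $\link(a,b)$ and the rules
\[
\link(x,w)\to\exists y.\ \pS(x,y)\wedge\link(y,w),
\qquad\qquad
\link(x,w)\to\link(w,w).
\]
The first rule grows an $\pS$-path from $a$ for as long as we like. By fairness, the second rule
derives $\link(b,b)$ at some point. From then on $b$ is a witness for $y$, and the chase stops.
So the path can have any finite length, but it cannot be infinite.
\end{example}

One brake thus provides a finite initial segment of $\nat$, as long as we wish. On such a segment,
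Datalog rules can run a counter machine. We use a machine that takes a node of a computable tree and
outputs one of its children, and we let each output start a new round, with a new brake and a new
path. An infinite chase sequence then exists exactly if the tree has an infinite branch.

The most delicate part of the proof in \cite{CGLT25} concerns $\CTR$, where the database may contain
malformed encodings of a computation. Two features of our reduction remove this difficulty. First,
a round reads only its own path and the path of the round before it. From the third round on, both
have been built from scratch by the rules, so the simulation is correct whatever the database is.
Second, the first rounds can be discarded, because an infinite descent from \emph{any} node of a
tree gives an infinite branch. We therefore never have to analyse a malformed encoding.

Section~\ref{sec:prelim} fixes notation and states the two textbook facts that we use besides
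K\"onig's lemma. Section~\ref{sec:related} compares our proof with earlier work.
Section~\ref{sec:kb} contains the reduction and treats $\CTK$, and Section~\ref{sec:rs} reads off the
result for $\CTR$. Section~\ref{sec:open} lists some remaining questions.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{First-Order Logic}
\emph{Terms} are variables, constants, or nulls. Atoms without variables are \emph{facts}, and we
treat conjunctions of atoms as sets. A \emph{rule} has the form $B\to\exists\vec z.\,H$, where the
\emph{body} $B$ and the non-empty \emph{head} $H$ are conjunctions of atoms without nulls. The
variables $\vec z$ are those that occur in $H$ but not in $B$; all others are universally
quantified. A rule with empty $\vec z$ is \emph{Datalog}. In a \emph{KB} $\tup{\Sigma,D}$, the
\emph{rule set} $\Sigma$ is a finite set of rules and the \emph{database} $D$ is a finite set of
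facts over constants.

\paragraph{The Chase}
We use the notion of chase from \cite{CGLT25}. A \emph{trigger} consists of a rule
$B\to\exists\vec z.\,H$ and a map $\sigma$ from the variables of $B$ to constants and nulls; its
\emph{support} is $\sigma(B)$. For a fact set $F$, the trigger is \emph{loaded} if
$\sigma(B)\subseteq F$, \emph{obsolete} if $\sigma'(H)\subseteq F$ for some extension $\sigma'$ of
$\sigma$, and \emph{active} if it is loaded and not obsolete. \emph{Applying} it adds $\sigma'(H)$
to $F$, where $\sigma'$ extends $\sigma$ by sending $\vec z$ to distinct fresh nulls.

\begin{definition}
A \emph{derivation} for $\tup{\Sigma,D}$ is a finite or infinite sequence $F_0,F_1,\dots$ in which
$F_0=D$ and each $F_{j+1}$ results from $F_j$ by applying an active trigger with a rule in $\Sigma$.
It is \emph{fair} if every trigger with a rule in $\Sigma$ that is loaded for some $F_j$ is obsolete
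for some $F_{j'}$. A \emph{chase sequence} is a fair derivation.
\end{definition}

Along a derivation, loaded triggers stay loaded and obsolete triggers stay obsolete. Every step adds
a new fact, so a derivation in which only finitely many terms occur is finite.

\paragraph{Counter Machines}
We use non-deterministic counter machines to define binary relations on $\nat=\{0,1,\dots\}$, with
the input in counter~1 and the output in counter~2.

\begin{definition}
A \emph{machine} $M$ has $k\geq2$ counters, a finite set of states including $q_0$ and $q_f$, and a
set of \emph{instructions} $\tup{q,\mathit{op},i,q'}$, where $q,q'$ are states,
$\mathit{op}\in\{\inc,\dec,\zero\}$, and $1\leq i\leq k$. Such an instruction takes a
\emph{configuration} $\tup{q,m_1,\dots,m_k}$ to one with state $q'$. Here $\inc$ adds one to $m_i$;
$\dec$ requires $m_i>0$ and subtracts one from it; and $\zero$ requires $m_i=0$ and changes no
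counter. A \emph{run} consists of finitely many (possibly zero) such steps.

We write $m\yields_M n$ if some run leads from $\tup{q_0,m,0,\dots,0}$ to a configuration with state
$q_f$ and value $n$ in counter~2. A \emph{chain} of $M$ is an infinite sequence
$n_0\yields_M n_1\yields_M n_2\yields_M\cdots$.
\end{definition}

\begin{fact}[{\cite{SS63}; \cite[Chapter 11]{Minsky67}}]
\label{fact:minsky}
For every decidable $K\subseteq\nat^3$ there is a machine that can reach the state $q_f$ from
$\tup{q_0,e,m,n,0,\dots,0}$ if and only if $(e,m,n)\in K$.
\end{fact}

\paragraph{Computability Theory}
Finite objects are coded by natural numbers. A set $A\subseteq\nat$ is in $\Pi^1_1$ if its
complement is defined by a formula $\exists f.\,\varphi$, where $f$ ranges over functions
$\nat\to\nat$ and $\varphi$ is arithmetical, that is, quantifies over numbers only. Hardness refers
to many-one reductions. A \emph{tree} is a prefix-closed set of finite lists of natural numbers, and
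an \emph{infinite branch} is an infinite sequence all of whose finite prefixes are in the tree.

\begin{fact}[{Kleene's normal form; see \cite[Chapter 16]{Rogers67}}]
\label{fact:kleene}
For every $A\in\Pi^1_1$ there are trees $T_0,T_1,\dots$ such that $\{(e,s)\mid s\in T_e\}$ is
decidable, and $e\in A$ if and only if $T_e$ has no infinite branch.
\end{fact}

\section{Related Work}
\label{sec:related}

\paragraph{The Original Proof}
Undecidability of $\CTK$ is due to Deutsch, Nash, and Remmel \cite{DNR08}, and that of $\CTR$ to
Gogacz and Marcinkowski \cite{GM14}. The lower bound for $\CTK$ was raised to $\Pi^0_2$ in
\cite{CLMT22}. Carral et al.\ \cite{CGLT25} then determined the exact complexity of both classes,
correcting the arithmetical upper bounds stated in \cite{GO18}. To our knowledge, theirs is the only
previous proof.

They start from Harel's recurrence problem for non-deterministic Turing machines \cite{Harel86}.
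Their rules copy the tape at each step and create a new brake at each visit to a designated state.
For $\CTR$, they show that recurrence remains hard from arbitrary configurations. Since the rules
also copy malformed tapes, they then describe the resulting structures (``bow ties'') and extract a
real run by showing that the number of configurations represented by these structures stabilises.
None of these steps is needed here; see Table~\ref{tab:compare}.

We do keep three ideas from \cite{CGLT25}: creating an unbounded succession of brakes, obtaining
fairness by pulling each brake only after the next one exists, and using K\"onig's lemma to find one
infinite computation in a chase sequence. Our upper bounds restate theirs without the auxiliary
Turing machine. We use no lemma of that paper. Their construction has one advantage that is not part
of the theorem: its predicates are at most ternary, whereas ours have arity up to $k+1$ for a
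machine with $k$ counters.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\cline{2-3}
\multicolumn{1}{c|}{} & \textbf{Carral et al.\ \cite{CGLT25}} & \textbf{This paper}\\ \hline
\textbf{Reduction from} & two recurrence problems & well-foundedness of trees\\ \hline
\textbf{A configuration is} & a row of a grid & one fact\\ \hline
\textbf{Non-Datalog rules} & seven rule schemata & two rules\\ \hline
\textbf{Arbitrary databases} & bow ties and a counting argument & discard two rounds\\ \hline
\end{tabular}
\caption{The two hardness proofs side by side}
\label{tab:compare}
\end{table}

\paragraph{Brakes and Counters in the Chase}
The rules of Example~\ref{ex:brake} are a binary version of a known pair of rules showing that
fairness matters for rules with several head atoms; see \cite[Example~2]{GLMO25}, where this
observation is attributed to \cite{LMTU19,GMP23}. Representing counter values by positions on a path
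is folklore. Gogacz and Marcinkowski \cite{GM14} already let Datalog rules simulate a counter
machine along a path of nulls and made an existential rule depend on the outcome. Larroque and
Mani\`ere \cite{LM26} recently adapted their construction. Both papers reduce from the halting
problem.

\paragraph{Fairness and Unbounded Choice}
In program verification, the connection between fairness, the choice of an arbitrary natural number,
and well-founded computable trees is classical \cite{AO83,AP86,Harel86}. Our reduction carries this
connection over to the chase: it implements a loop that chooses one number in each iteration.

\section{Knowledge Base Termination}
\label{sec:kb}

\begin{theorem}[\cite{CGLT25}]
\label{thm:kb}
Membership in $\CTK$ is a $\Pi^1_1$-complete problem.
\end{theorem}

We prove the upper bound in Lemma~\ref{lem:kb-mem} and the lower bound in Lemma~\ref{lem:kb-hard}.

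\begin{lemma}
\label{lem:kb-mem}
$\CTK$ is in $\Pi^1_1$.
\end{lemma}
\begin{proof}
A KB $\tup{\Sigma,D}$ lies outside $\CTK$ exactly if there is a function $j\mapsto F_j$ from $\nat$
to finite fact sets such that (i)~$F_0=D$; (ii)~for all $j$, the set $F_{j+1}$ results from $F_j$ by
applying an active trigger; and (iii)~for all $j$ and all triggers loaded for $F_j$, there is a $j'$
such that the trigger is obsolete for $F_{j'}$. These conditions are arithmetical.
\end{proof}

\begin{lemma}
\label{lem:kb-hard}
$\CTK$ is $\Pi^1_1$-hard.
\end{lemma}

The proof takes up the remainder of this section. We begin by restating well-foundedness in terms of
chains. Note that the first item below excludes chains with \emph{any} starting value.

\begin{lemma}
\label{lem:machines}
Let $A\in\Pi^1_1$. From $e\in\nat$ one can compute a machine $M_e$ that has no instruction
incrementing counter~1 and satisfies the following:
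\begin{itemize}
\item if $e\in A$, then $M_e$ has no chain;
\item if $e\notin A$, then $M_e$ has a chain that starts with $0$.
\end{itemize}
\end{lemma}
\begin{proof}
Take the trees $T_e$ from Fact~\ref{fact:kleene}, and identify lists with numbers by a computable
bijection that sends the empty list to $0$. Let $K$ be the decidable set of all $(e,m,n)$ such that
$n\in T_e$ and the list $n$ extends the list $m$ by one entry. On input $m$, the machine $M_e$
increments counter~3 exactly $e$ times, empties counter~1 into counter~4, and increments both
counters~2 and~5 a non-deterministically chosen number $n$ of times. It then runs the machine for $K$
from Fact~\ref{fact:minsky} on the counters $3,4,5,\dots$. Thus $m\yields_{M_e}n$ if and only if
$(e,m,n)\in K$.

The prefixes of an infinite branch of $T_e$ form a chain that starts with $0$. Conversely, the lists
in any chain are longer and longer prefixes of one infinite sequence. All of them, except possibly
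the first, lie in the prefix-closed set $T_e$, so this sequence is an infinite branch.
\end{proof}

\paragraph{Schema}
Fix a machine $M$ with $k$ counters. We use two binary predicates $\pS$ and $\pZ$, and call their
facts \emph{edges}, directed from the first argument to the second. Informally, $\pS(x,y)$ says that
$y$ is the successor of $x$, and $\pZ(x,y)$ says that $y$ is the zero of a round with input $x$. A
term is attached to a brake by both kinds of edges at once:
\[
\link(x,w)\ :=\ \pS(x,w)\wedge\pZ(x,w).
\]
For each state $q$ there is also a predicate $\pq$ of arity $k+1$, which holds the counters and a
brake.

\paragraph{The Reduction}
The database does not depend on $M$. With distinct constants $c_0,z_0,b_0$, it is
\[
D_0=\{\pZ(c_0,c_0),\ \pZ(c_0,z_0)\}\cup\link(z_0,b_0).
\]
Let $\vec x=x_1,\dots,x_k$, and let $\vec x[i/y]$ be this list with $y$ in place of $x_i$. The rule
set $\Sigma_M$ has three rules that create edges:
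\begin{align*}
\link(x,w)&\to\link(w,w) \tag{\Rbrake}\\
\link(x,w)&\to\exists y.\ \pS(x,y)\wedge\link(y,w) \tag{\Rgrow}\\
\pq_f(\vec x,w)\wedge\link(x_2,w)&\to\exists y,v.\ \pZ(x_2,y)\wedge\link(y,v) \tag{\Rnext}
\end{align*}
Its other rules are Datalog rules that simulate $M$. They are \Rstart\ and, for each instruction
$\tup{q,\mathit{op},i,q'}$, the corresponding rule $R_{\mathit{op}}$:
\begin{align*}
\pZ(x,y)\wedge\link(y,w)&\to\pq_0(x,y,\dots,y,w) \tag{\Rstart}\\
\pq(\vec x,w)\wedge\pS(x_i,y)\wedge\link(y,w)&\to\pq'(\vec x[i/y],w) \tag{\Rinc}\\
\pq(\vec x,w)\wedge\pS(y,x_i)&\to\pq'(\vec x[i/y],w) \tag{\Rdec}\\
\pq(\vec x,w)\wedge\pZ(y,x_i)&\to\pq'(\vec x,w) \tag{\Rzero}
\end{align*}
Every body contains the variable $w$, and we call its image the \emph{brake} of the trigger. A term
$b$ is \emph{pulled} in $F$ if $\link(b,b)\subseteq F$. Triggers with the rule \Rgrow\ or \Rnext\
are \emph{generating}. Figure~\ref{fig:rounds} shows the intended behaviour.

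\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.2cm,
  term/.style={circle,fill=black,inner sep=1.4pt},
  brk/.style={draw,rectangle,inner sep=3pt},
  arr/.style={->,thick,shorten >=1pt},
  lnk/.style={->,dashed,gray}]
\node[term,label=below:{$c_0$}] (c0) at (0,0) {};
\node[term,label=below:{$z_0$}] (a0) at (1.3,0) {};
\node[term] (a1) at (2.6,0) {};
\node[term,label=below left:{$c_1$}] (a2) at (3.9,0) {};
\node[term] (a3) at (5.2,0) {};
\node[brk,fill=black!15] (b0) at (3.25,1.4) {$b_0$};
\node[term,label=left:{$z_1$}] (d0) at (3.9,-1.3) {};
\node[term,label=below left:{$c_2$}] (d1) at (5.2,-1.3) {};
\node[term] (d2) at (6.5,-1.3) {};
\node[brk,fill=black!15] (b1) at (7.2,0.1) {$b_1$};
\node[term,label=left:{$z_2$}] (e0) at (5.2,-2.6) {};
\node[brk] (b2) at (7.2,-2.6) {$b_2$};
\path[arr] (c0) edge[out=130,in=50,loop,distance=9mm] node[above] {$\pZ$} (c0);
\draw[arr] (c0) -- node[below] {$\pZ$} (a0);
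\draw[arr] (a0) -- node[below] {$\pS$} (a1);
\draw[arr] (a1) -- node[below,pos=0.35] {$\pS$} (a2);
\draw[arr] (a2) -- node[below] {$\pS$} (a3);
\draw[arr] (a2) -- node[left,pos=0.65] {$\pZ$} (d0);
\draw[arr] (d0) -- node[below,pos=0.35] {$\pS$} (d1);
\draw[arr] (d1) -- node[below] {$\pS$} (d2);
\draw[arr] (d1) -- node[left,pos=0.65] {$\pZ$} (e0);
\foreach \n in {a0,a1,a2,a3} {\draw[lnk] (\n) -- (b0);}
\foreach \n in {d0,d1,d2} {\draw[lnk] (\n) -- (b1);}
\draw[lnk] (e0) -- (b2);
\end{tikzpicture}
\caption{The edges after two rounds on $D_0$, for a chain that begins with $0,2,1$. Dashed arrows
stand for $\link$, and shaded brakes are pulled. A path may continue beyond the output $c_r$ to give
the machine room.}
\label{fig:rounds}
\end{figure}

\paragraph{Correctness of the Reduction}
Both lower bounds of this paper come from the next statement.

\begin{proposition}
\label{prop:correct}
Let $M$ be a machine that has no instruction incrementing counter~1.
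\begin{enumerate}
\item[(1)] If $M$ has a chain that starts with $0$, then $\tup{\Sigma_M,D_0}$ has an infinite chase
sequence.
\item[(2)] If $\tup{\Sigma_M,D}$ has an infinite chase sequence for some database $D$, then $M$ has
a chain.
\end{enumerate}
\end{proposition}

Each part uses the following property of brakes.

\begin{lemma}
\label{lem:brake}
Let $\lambda$ be a generating trigger with brake $b$ that is loaded for $F$. Then an
\Rbrake-trigger with brake $b$ is loaded for $F$. If $b$ is pulled in $F$, then $\lambda$ is
obsolete for $F$.
\end{lemma}
\begin{proof}
The support of $\lambda$ includes $\link(t,b)$, where $t$ is the image of $x$ or $x_2$. This gives
the first claim. For the second, send all existential variables to $b$. This maps the head into
$\link(t,b)\cup\link(b,b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}(1)]
Let $0=n_0\yields_M n_1\yields_M\cdots$ be a chain. A term \emph{encodes} $n$ if it is the end $u_n$
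of a path of edges $\pZ(s,u_0),\pS(u_0,u_1),\dots,\pS(u_{n-1},u_n)$. We build a derivation in rounds
$r=0,1,\dots$. At the start of round $r$, there will be terms $c_r,z_r,b_r$ such that
\begin{enumerate}
\item[(I1)] $c_r$ encodes $n_r$, and the facts $\pZ(c_r,z_r)$ and $\link(z_r,b_r)$ are present;
\item[(I2)] no edge leaves $b_r$, and every edge that leaves $z_r$ ends in $b_r$.
\end{enumerate}
For $r=0$ this holds in $D_0$. For round $r$, choose a run that witnesses $n_r\yields_M n_{r+1}$,
let $h$ be the largest counter value in it, and proceed as follows.
\begin{enumerate}
\item \emph{Grow.} Put $t_0=z_r$. For $\ell=0,\dots,h-1$, apply \Rgrow\ to $\link(t_\ell,b_r)$ and
call the new null $t_{\ell+1}$. This trigger is active: when its turn comes, all edges leaving
$t_\ell$ end in $b_r$, and no edge leaves $b_r$.

\item \emph{Simulate.} Derive $\pq_0(c_r,t_0,\dots,t_0,b_r)$ by \Rstart, and follow the chosen run
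with the rules for its instructions, skipping obsolete triggers. A value $\ell$ of counter~1 is
represented by the term $u_\ell$ on the path by which $c_r$ encodes $n_r$; this path suffices since
counter~1 is never incremented. A value $\ell$ of any other counter is represented by $t_\ell$. We
obtain a $\pq_f$-fact with second argument $c_{r+1}:=t_{n_{r+1}}$ and last argument $b_r$.

\item \emph{Hand over.} Apply \Rnext\ to this fact and $\link(c_{r+1},b_r)$, and call the nulls for
$y$ and $v$ respectively $z_{r+1}$ and $b_{r+1}$. This trigger is active: the only $\pZ$-edge leaving
$c_{r+1}$ ends in $b_r$, and still no edge leaves $b_r$.

\item \emph{Catch up.} Apply active Datalog triggers whose brake is not $b_{r+1}$, including those
with \Rbrake, until none is left. No term is created, so this takes finitely many steps.
\end{enumerate}
After step~3, (I1) and (I2) hold for $r+1$. The only edges added in step~4 are loops, on terms that
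differ from $b_{r+1}$ and already have an incoming $\pS$-edge. As $z_{r+1}$ has no such edge, (I2)
is preserved.

The derivation is infinite, since each round applies \Rnext. To see that it is fair, let $\lambda$
be loaded at the end of round $r$. Its brake $b$ is not $b_{r+2}$, which has not been created yet.
So all loaded Datalog triggers with brake $b$ are obsolete at the end of round $r+1$. If $\lambda$
is Datalog, we are done. Otherwise, Lemma~\ref{lem:brake} shows first that $b$ is pulled by then,
and next that $\lambda$ is obsolete.
\end{proof}

For part~(2), fix an \emph{arbitrary} database $D$ and an infinite chase sequence $F_0,F_1,\dots$ for
$\tup{\Sigma_M,D}$. Its nulls are of two kinds.
\begin{itemize}
\item A \emph{cell} is a null created for the variable $y$. A cell $c$ is created with one incoming
edge and with $\link(c,b)$ for one term $b$, its \emph{owner}. A cell whose owner is a null is a
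\emph{numeral}.
\item A \emph{fresh brake} is a null $b$ created for the variable $v$ of \Rnext. Its \emph{input}
$\inp(b)$ is the image of $x_2$ in the trigger that created it.
\end{itemize}

\begin{lemma}
\label{lem:edges}
The following holds for every $j$.
\begin{enumerate}
\item[(a)] The only edge of $F_j$ that enters a cell is the one created with that cell.
\item[(b)] If $\link(t,b)\subseteq F_j$ for a null $b$ that is not pulled in $F_j$, then $b$ is a
fresh brake and $t$ is a numeral owned by $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
An edge added by a trigger ends either in a null created at the same step, or in the brake of the
trigger. In the latter case, the support already contains two edges into that brake. A cell starts
with one incoming edge, so it never receives a second. This proves~(a). In~(b), the null $b$ has two
incoming edges, so it is a fresh brake. It does not occur in $D$, and each edge into it is added as
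part of $\link(b,b)$ or of $\link(c,b)$ for a cell $c$ owned by $b$. The first option is excluded
because $b$ is not pulled.
\end{proof}

We now give each numeral $c$ a \emph{value}, in the order of creation. If \Rnext\ created $c$, put
$\val(c)=0$. Otherwise \Rgrow\ created $c$ from some $\link(t,b)$, where the owner $b$ is a null. By
Lemma~\ref{lem:brake}, $b$ was not pulled at that step. Hence $t$ is an older numeral by
Lemma~\ref{lem:edges}(b), and we put $\val(c)=\val(t)+1$. For every numeral $c$, every term $t$, and
every $j$, Lemma~\ref{lem:edges}(a) gives:
\begin{enumerate}
\item[(Z)] if $\pZ(t,c)\in F_j$, then \Rnext\ created $c$ with $x_2\mapsto t$, and $\val(c)=0$;
\item[(S)] if $\pS(t,c)\in F_j$, then $t$ is a numeral and $\val(c)=\val(t)+1$.
\end{enumerate}
These two properties hold even after the owner of $c$ is pulled. This is why a round can safely
count down along the path of the previous round.

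\begin{lemma}
\label{lem:sound}
Let $b$ be a fresh brake that is not pulled in $F_j$ and whose input is a numeral. If
$\pq(t_1,\dots,t_k,b)\in F_j$, then $t_1,\dots,t_k$ are numerals, and $M$ has a run from
$\tup{q_0,\val(\inp(b)),0,\dots,0}$ to $\tup{q,\val(t_1),\dots,\val(t_k)}$.
\end{lemma}
\begin{proof}
As $b$ is a null, the fact is not in $D$. It was added by a trigger with brake $b$ and support in
$F_j$, and we use induction on the step at which this happened. Let $t$ be the image of $y$.

Suppose that the rule is \Rstart, so that $t_2=\dots=t_k=t$. The support consists of $\pZ(t_1,t)$
and $\link(t,b)$. By Lemma~\ref{lem:edges}(b), $t$ is a numeral owned by $b$. By~(Z), $\val(t)=0$
and \Rnext\ created $t$ with $x_2\mapsto t_1$. The same application created the owner $b$ of $t$, so
$t_1=\inp(b)$. The run with zero steps is as required.

Otherwise the rule belongs to an instruction, and the induction hypothesis applies to the fact with
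a state predicate in the support. In particular, the image $s$ of $x_i$ is a numeral.
\begin{itemize}
\item For \Rinc, $t$ is a numeral by Lemma~\ref{lem:edges}(b), and $\val(t)=\val(s)+1$ by~(S).
\item For \Rdec, (S) shows that $t$ is a numeral and $\val(s)=\val(t)+1$.
\item For \Rzero, (Z) shows that $\val(s)=0$.
\end{itemize}
In each case, the instruction extends the run to the required configuration.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}(2)]
Arrange the terms of the chase sequence in a forest: the roots are the finitely many constants of
$D$, and the parent of a null is the brake of the trigger that created it. The forest is infinite
because the sequence is. It is also finitely branching. Indeed, if $b$ has a child, then an
\Rbrake-trigger with brake $b$ is loaded by Lemma~\ref{lem:brake}. By fairness, $b$ is pulled after
finitely many steps, and by the same lemma it gets no further children.

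K\"onig's lemma yields an infinite path $p_0,p_1,\dots$ starting in a root. Let $\lambda_r$ be the
trigger that created $p_{r+1}$. Its support includes $\link(t,p_r)$ for some $t$, and by
Lemma~\ref{lem:brake}, $p_r$ is not pulled when $\lambda_r$ is applied. For $r\geq1$,
Lemma~\ref{lem:edges}(b) thus shows that $p_r$ is a fresh brake and that this $t$ is a numeral.
It follows that every $\lambda_r$ has the rule \Rnext, so that $t=\inp(p_{r+1})$. Hence $\inp(p_r)$
is a numeral for all $r\geq2$.

Now let $r\geq2$. The support of $\lambda_r$ contains a $\pq_f$-fact with second argument
$\inp(p_{r+1})$ and last argument $p_r$. Lemma~\ref{lem:sound}, for the fact set to which
$\lambda_r$ is applied, gives
\[
\val(\inp(p_r))\ \yields_M\ \val(\inp(p_{r+1})).
\]
So the numbers $\val(\inp(p_r))$ with $r\geq2$ form a chain of $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kb-hard}]
Let $A\in\Pi^1_1$. By Lemma~\ref{lem:machines} and Proposition~\ref{prop:correct},
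\begin{equation}
\label{eq:gap}
e\in A\ \Longrightarrow\ \Sigma_{M_e}\in\CTR,
\qquad\qquad
e\notin A\ \Longrightarrow\ \tup{\Sigma_{M_e},D_0}\notin\CTK.
\end{equation}
A rule set in $\CTR$ terminates on $D_0$ in particular. Hence the computable map
$e\mapsto\tup{\Sigma_{M_e},D_0}$ reduces $A$ to $\CTK$.
\end{proof}

\section{Rule Set Termination}
\label{sec:rs}

\begin{theorem}[\cite{CGLT25}]
\label{thm:rs}
Membership in $\CTR$ is a $\Pi^1_1$-complete problem.
\end{theorem}
\begin{proof}
For the upper bound, replace condition~(i) in the proof of Lemma~\ref{lem:kb-mem} by the decidable
condition that $F_0$ is a database. For the lower bound, let $A\in\Pi^1_1$. By~\eqref{eq:gap}, the
map $e\mapsto\Sigma_{M_e}$ reduces $A$ to $\CTR$: if $e\in A$, then $\Sigma_{M_e}\in\CTR$, and if
$e\notin A$, then $D_0$ witnesses that $\Sigma_{M_e}\notin\CTR$.
\end{proof}

\section{Open Problems}
\label{sec:open}

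Carral et al.\ \cite{CGLT25} ask about the status of both classes for guarded rules, in which one
body atom contains all body variables. Our reduction does not answer this. Its three rules with
several head atoms, which include the two with existential variables, are guarded, but the Datalog
rules that simulate the machine are not. In the other direction, $\CTR$ is decidable for
constant-free guarded rules with one head atom \cite{GMP23} and for linear rules with several
\cite{GLMO25}. We also leave open whether $\Pi^1_1$-hardness persists when just one rule has
existential variables, or when all predicates are at most binary.

\end{document}
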